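\documentclass[11pt]{article}
\usepackage{amsmath, amsthm, amssymb, hyperref}
\usepackage[margin=2.8cm]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{Remark}{\begin{remark}\rm}{\end{remark}}

\title{Stopping a fractional Brownian motion with few observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how often one has to look at a fractional Brownian motion $X$ with Hurst
parameter $H \neq 1/2$ in order to nearly maximize $\E X_\tau$ over stopping times $\tau \le 1$.
If $N$ observations are allowed and each observation date may depend on the values seen earlier,
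the smallest possible loss is of order $N^{-(1+2H)}$, up to powers of $\log N$. By contrast,
$N$ dates that are fixed in advance lose at least a constant times $N^{-H}/\sqrt{\log N}$, wherever
they are placed. The optimal exponent is attained by a rule that makes only polylogarithmically many
0-1 decisions. The rule is defined through the exact value function, and the cost of evaluating it
is not addressed. The proofs rest on an inequality that bounds the mean distance of any stopping time
from the optimal one by a multiple of the square root of its loss.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $X$ be a fractional Brownian motion with Hurst parameter $H \in (0,1)$, $H \neq 1/2$. We study the problem
\be \label{os}
V = \sup_{0 \le \sigma \le 1} \E X_\sigma ,
\ee
where $\sigma$ runs over the stopping times of $X$, and ask how many values of $X$ one must see to come
close to $V$. An observer picks a date, reads $X$ there, and then either stops or picks a later date.
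Nothing is learned between two dates, and it is not possible to go back. Since $X$ is not Markov, a
skipped stretch of the path is costly for two reasons. The best moment to stop may lie in it, and
all later forecasts depend on it.

Simple stopping rules for \eqref{os} were examined in \cite{KG}. Becker, Cheridito and Jentzen \cite{BCJ}
solved a version with 100 equidistant dates numerically. They fed the entire sampled past into neural networks
and trained one 0-1 decision for each date. Their example has become a standard test case
for non-Markovian stopping; see, e.g., \cite{BHRS, HKRT}. The numerical bounds of \cite{BCJ} concern the
discretized problem, and so leave open what the discretization costs and whether there is a better one.
Convergence of discretized values holds in great generality \cite{CT}. Exact asymptotics for equidistant dates
were obtained in \cite{DW} for one-dimensional diffusions. For fractional models, upper bounds on the error are given in
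\cite{LOR}, for a grid of Brownian hitting times, and in \cite{MSZ}, for a changepoint problem on an
equidistant grid. Observation dates have been treated as controls in Markovian problems of sequential
analysis \cite{BK, DE}. We know of no earlier work that identifies the optimal rate for problem \eqref{os}
when the observer chooses the dates.

In this paper we find this rate up to logarithmic factors. Let $V_N$ be the best expected reward that can be
achieved with at most $N$ observations. Theorem \ref{thm:main} states that
\be \label{rate}
\frac{c}{N^{1+2H} \log N} \;\le\; V - V_N \;\le\; \frac{C (\log N)^C}{N^{1+2H}}, \qquad N \ge 3,
\ee
for constants $c, C > 0$ depending only on $H$. On the other hand, by Corollary \ref{cor:fixed}, restricting
exercise to any $N$ deterministic dates costs at least $cN^{-H}/\sqrt{\log N}$, even if the whole path is
observed. So, up to logarithms, accuracy $\varepsilon$ takes $\varepsilon^{-1/(1+2H)}$ adaptive dates
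and at least $\varepsilon^{-1/H}$ fixed ones. For $H = 0.1$, this is $\varepsilon^{-5/6}$ against
$\varepsilon^{-10}$. Like the rules of \cite{BCJ}, the rule behind the upper bound is a sequence of
0-1 decisions. But they decide whether to refine or coarsen the mesh, and there are only $C(\log N)^C$ of them.

The exponent has the following explanation. From $N$ values, weighted averages of a fractional Brownian path
can be recovered with an error of order $N^{-H-1/2}$; see \cite{Ri} for such quadrature problems. This limits the
accuracy of forecasts, and it turns out that the loss is the {\sl square} of the forecast error.
The reason is the margin inequality of Theorem \ref{thm:margin}, according to which the optimal stopping time $\tau$
and any other stopping time $\sigma$ satisfy
\[
\E |\sigma - \tau|^\beta \le C_\beta \sqrt{V - \E X_\sigma} \quad \mbox{for all } \beta > H/2 .
\]
It yields both sides of \eqref{rate}. It also implies that $\tau$ has a density, which gives the bound for fixed dates.

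Several ingredients have precedents. That a margin condition makes a stopping rule more accurate than the estimates it
is built from was shown in \cite{Be} for finitely many dates. There the condition is an assumption, whereas we
prove one in continuous time. Steps that shrink near a stopping boundary are the idea of the walk on spheres
\cite{Mu, BB}. Adaptive bisection has been used to simulate first passage times of fractional Brownian motion
\cite{WW}, though it inserts points into the past, which an observer cannot do. Hiding bumps between
sample points is a classical source of lower bounds for quadrature.

The results are asymptotic, and they are proved for the linear reward in \eqref{os}. They count observations and
decisions. The decisions of our rule involve the exact value function, and we make no claim about the time
needed to compute or learn them.

Section \ref{sec:stab} contains the setup, the margin inequality and its consequences for fixed dates.
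In Section \ref{sec:bounds} we state the main theorem and prove the lower bound. In Section \ref{sec:rule} we construct
and analyze the rule that gives the upper bound.

\section{Stability of the optimal stopping time}
\label{sec:stab}

Throughout, $\alpha = H - 1/2 \neq 0$ and $\gamma = \min\{H, 1/2\}$. The constants $c, C > 0$ depend only on $H$ and may change from
line to line. We write $[y]_\varrho$ for the H\"older seminorm of order $\varrho$, and realize $X$ as the coordinate
process on the space $\Omega$ of paths $y \colon [0,1] \to \mathbb{R}$ with $y_0 = 0$ and $[y]_{H-\gamma/2} < \infty$.
The augmented natural filtration is $(\F_t)$, and $\E_t$ denotes conditional expectation given $\F_t$.
All stopping times take values in $[0,1]$.

\subsection{Expressing stopping decisions in terms of forecasts}

There is a Brownian motion $W$ generating $(\F_t)$ such that
\be \label{volterra}
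X_r = \int_0^r K(r,v)\, dW_v, \qquad \partial_r K(r,v) = c_H\, \alpha\, (r/v)^\alpha (r-v)^{\alpha-1}, \quad c_H > 0;
\ee
see \cite{NVV}. The Cameron--Martin space consists of the functions $\varphi = \int_0^\cdot K(\cdot,v) \psi(v) dv$, $\psi \in L^2$,
with norm $\|\varphi\| = \|\psi\|_{L^2}$. The law of $X + \varphi$ has density $\exp(\int \psi\, dW - \|\varphi\|^2/2)$
with respect to that of $X$. Hence, by the Neyman--Pearson lemma (see also \cite{KL}), every event $E$ satisfies
\be \label{shift}
\Phi(x - \|\varphi\|) \le \PP[X + \varphi \in E] \le \Phi(x + \|\varphi\|) \quad \mbox{for } x = \Phi^{-1}(\PP[E]),
\ee
where $\Phi$ is the standard normal distribution function. For this and the other standard facts on Gaussian measures used below,
we refer to \cite{Bo}.

The prediction formula of \cite{GN}, which holds for all $H$ by \cite[Theorem 3.1]{SV}, says that
$\E_t X_r = X_t + P_t X(r)$ for $t \le r$, where $P_0 = 0$ and
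\[
P_t y(r) = \int_t^r \! \int_0^t a_t(z,v)\, dy_v\, dz, \qquad
a_t(z,v) = \frac{\sin \pi \alpha}{\pi}\, \frac{z^\alpha (z-t)^\alpha}{v^\alpha (t-v)^\alpha (z-v)} .
\]
We use this formula path by path. With the abbreviations $u = z-t$ and $d = \min\{v, t-v\}$, one has
\be \label{k0}
|a_t| \le C t^{-1/2} \frac{u^\alpha d^{-\alpha}}{z-v} \quad \mbox{and} \quad |\partial_v^j a_t| \le C d^{-j} |a_t|, \quad j = 1,2.
\ee
For $\varrho \in [H - \gamma/2, H]$, we have $\varrho - \alpha \in [1/4,1/2]$. So for $\ell \le t/2$,
\be \label{k1}
\int_0^t d^{\varrho-1} |a_t|\, dv \le C t^{-2} u^{\varrho - 1} \quad \mbox{and} \quad
\int_{t-\ell}^t d^{\varrho-1} |a_t|\, dv \le C t^{-2} \ell^{\varrho - \alpha} u^{\alpha-1}.
\ee
If the length of an interval $I \subset (0,t)$ is comparable to its distance from $\{0,t\}$, integration by parts gives
\be \label{parts}
\Big| \int_I a_t\, dy \Big| \le C\, [y]_\varrho \int_I d^{\varrho-1} |a_t|\, dv .
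\ee
Cutting $(0,t)$ into such intervals shows that for every $y \in \Omega$, $P_t y$ is a well-defined continuous function on $[t,1]$.
It vanishes at $t$ and is linear in $y$.

Let $Y$ be the Snell envelope of $X$ and $G = Y - X \ge 0$. We recall the following from \cite[Appendix D]{KS}.
$Y$ is continuous and equals a martingale minus a continuous nondecreasing process $A$ with $A_0 = 0$.
Starting from any stopping time, it is optimal to stop at the next zero of $G$. In particular,
$\tau = \inf\{t : G_t = 0\}$ is optimal for \eqref{os}. The loss of a stopping time $\sigma$ is
\be \label{loss}
\Delta(\sigma) = V - \E X_\sigma = \E [G_\sigma + A_\sigma].
\ee
Since $P_{1/2}X(1)$ is a nondegenerate centered Gaussian variable, one has $V > 0$. Hence $\tau > 0$ almost surely, and $\PP[\tau < 1] > 0$.
For a continuous function $p$, we denote by $G^p$ the counterpart of $G$ for the reward $X + p$.

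For $f \in C[t,1]$, define
\[
\Gamma(t,f) = \sup_\rho \E \big[ f(\rho) + U^t_\rho \big], \qquad U^t_r = \int_t^r K(r,v)\, dW_v,
\]
where $\rho \ge t$ runs over the stopping times of the increments of $W$ after $t$. The map $\Gamma(t, \cdot)$ is monotone, commutes with
the addition of constants and satisfies $\Gamma(t,f) \ge \max f$. Since $U^t$ is independent of $\F_t$,
\be \label{gap}
G^p_t = \Gamma(t, P_t X + p - p(t)) \quad \mbox{almost surely},
\ee
and this remains true if $p$ is random and $\F_t$-measurable. In particular, $G^p \le G^{\tilde p}$ on $[t,1]$ whenever $\tilde p - p$ is
nondecreasing there. For $t \le s$ and $D(r) = \E_s X_r - \E_t X_r$, one has
\be \label{dpp}
\Gamma(s,f) \le \Gamma(t,f) \le \E \max \Big\{ \max_{[t,s]} (f + D),\ \Gamma(s, f + D) \Big\}.
\ee
For the first inequality, use stopping times that ignore $W$ on $[t,s]$. For the second, condition on $\F_s$.

Finally, for $0 < m \le t < 1$, let $\varphi_{t,m}$ be the Cameron--Martin function with
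$\psi = {\rm sgn}(\alpha) \sqrt{2/m}\, 1_{[t-m/2,t]}$. It has norm $1$ and vanishes on $[0,t-m/2]$. By \eqref{volterra},
\be \label{slope}
\varphi_{t,m}'(r) \ge c\, m^{1/2} (r/t)^\alpha (r-t+m)^{\alpha-1} \quad \mbox{for } r > t.
\ee
Since $\psi$ vanishes after $t$, we have $P_s \varphi_{t,m} = \varphi_{t,m} - \varphi_{t,m}(s)$ for $s \ge t$. Therefore, for each $\lambda \in \mathbb{R}$,
almost surely,
\be \label{conv}
G_s(X + \lambda \varphi_{t,m}) = G_s^{\lambda \varphi_{t,m}}(X) \quad \mbox{for all } s \ge t.
\ee
So a drift in the future can be traded for a change of the past.

\subsection{A margin inequality}

We first show that very early stopping is unlikely to be attractive. Set $\kappa = \min\{H,1-H\}/2$.

\begin{lemma} \label{lem:early}
$\PP[\min_{s \le t} G_s \le V/2] \le C \exp(-c\, t^{-2\kappa})$ for all $t \in (0,1]$.
\end{lemma}

\begin{proof}
Let $S = \max_{r \le 1} |\E_t X_r|$. For $r \ge 2t$, it follows from \eqref{volterra} that $\partial_r \E_t X_r$ has standard deviation at most
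$C t^{1-H} r^{2H-2} \le C t^\kappa r^{H-\kappa-1}$. As $\E \max_{r \le 2t} |X_r| \le C t^H$, we obtain $\E S \le C t^\kappa$.
By Fernique's theorem, $\E \exp(c S^2 t^{-2\kappa}) \le C$. Next, \eqref{gap} gives $|Y_t - \Gamma(t,0)| \le S$. So $\Gamma(t,0) \to V$ as $t \to 0$, and
\[
G_s \ge \E_s Y_t - X_s \ge \Gamma(t,0) - \E_s S - S \quad \mbox{for } s \le t.
\]
The claim follows from Doob's inequality for the submartingale $\exp(c (\E_s S)^2 t^{-2\kappa})$.
\end{proof}

Fix $\ell \in (0,1/2]$ and $\lambda > 0$, and write $\Lambda = \log(e/\ell)$. Partition $(0,1]$ into windows $J = (t,t+m] \cap (0,1]$.
The {\sl regular} windows have $t = \ell, 2\ell, \dots$ and $m = \ell$. The {\sl early} windows have $t = m = \ell/2, \ell/4, \dots$.
Let $p_J$ be a continuous function with slope $\lambda \ell^{H-1}$ on $[t,t+2\ell]$ and slope $0$ elsewhere. Denote by
\[
Z_J^+ \subseteq Z_J \subseteq Z_J^-
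\]
the events that $G^{p_J}$, $G$ and $G^{-p_J}$, respectively, have a zero in $J$. The next result says that
the perturbations $\pm p_J$ rarely make a difference before $\tau$.

\begin{proposition} \label{prop:tie}
There is a constant $c_0 > 0$ such that for $\lambda \sqrt{\Lambda} \le c_0$,
\[
\sum_J \PP \big[ \{\tau > t\} \cap Z_J^- \setminus Z_J^+ \big] \le C \lambda \sqrt{\Lambda}.
\]
\end{proposition}

\begin{proof}
By \eqref{slope}, $\varphi = \varphi_{t,m}$ is increasing on $[t,1]$, with slope at least $c (m/\ell)^{1-H} \ell^{H-1}$ on $[t,t+2\ell]$.
So $\lambda_J \varphi - p_J$ is nondecreasing on $[t,1]$ for $\lambda_J = C \lambda (\ell/m)^{1-H}$, and \eqref{conv} yields
\[
Z_J^- \subseteq \{X - \lambda_J \varphi \in Z_J\} \quad \mbox{and} \quad \{X + \lambda_J \varphi \in Z_J\} \subseteq Z_J^+ .
\]
These shifts do not affect the event $\{\tau > t - m/2\}$. Set $\pi_J = \PP[\{\tau > t-m/2\} \cap Z_J]$ and $x_J = \Phi^{-1}(\pi_J)$.
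By \eqref{shift}, the term of the sum belonging to $J$ is at most
\be \label{slab}
\min \big\{ \PP[Z_J^-],\, \Phi(x_J + \lambda_J) \big\} - \Phi(x_J - \lambda_J).
\ee

For a regular window, $\lambda_J = C\lambda \le \Lambda^{-1/2}$ if $c_0$ is small. If $\ell \le \pi_J \le 1/2$, then $|x_J| \le \sqrt{2\Lambda}$, and
\[
\Phi(x_J + \lambda_J) - \Phi(x_J - \lambda_J) \le C \lambda\, \Phi'(x_J) \le C \lambda \sqrt{\Lambda}\, \pi_J .
\]
The left side is increasing in $\pi_J \le 1/2$ and never exceeds $\lambda_J$. So in all cases, \eqref{slab} is at most
$C \lambda \sqrt{\Lambda} (\pi_J + \ell)$. There are at most $1/\ell$ regular windows, and their $\pi_J$ add up to at most $2$
because $\pi_J \le \PP[t - \ell/2 < \tau \le t + \ell]$.

For an early window, note that $G \le G^{-p_J} + 2\lambda \ell^H \le G^{-p_J} + V/2$ if $c_0$ is small. So $\PP[Z_J^-] \le C t^2$ by Lemma \ref{lem:early}.
Since $\Phi' \le C \sqrt{\Phi}$, it follows that \eqref{slab} is at most $C \lambda_J t \le C \lambda t^H$. These terms add up to at most $C \lambda$.
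\end{proof}

\begin{theorem} \label{thm:margin}
Every stopping time $\sigma$ satisfies
\be \label{margin}
\PP \big[ |\sigma - \tau| > \ell \big] \le C\, (\log (e/\ell))^{1/4}\, \ell^{-H/2} \sqrt{\Delta(\sigma)} \quad \mbox{for all } \ell \in (0,1].
\ee
Consequently, for each $\beta > H/2$, there is a constant $C_\beta$, depending only on $H$ and $\beta$, such that
$\E |\sigma - \tau|^\beta \le C_\beta \sqrt{\Delta(\sigma)}$.
\end{theorem}

\begin{proof}
Write $\Delta = \Delta(\sigma)$. If $\sigma = 0$, then $\Delta = V$, and there is nothing to prove. So we can assume that $\sigma > 0$ almost surely.
Let $\ell$ and $\lambda$ be as in Proposition \ref{prop:tie}, and denote by $E$ the union of the events appearing there.

Suppose first that $\sigma \in J$ and $\sigma < \tau$, and let $\rho$ be the first zero of $G^{-p_J}$ in $[\sigma,1]$. Then $\rho \le \tau$.
Since $\rho$ is optimal for $X - p_J$ from $\sigma$ on,
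\[
\E_\sigma [p_J(\rho) - p_J(\sigma)] \le \E_\sigma X_\rho - X_\sigma \le G_\sigma .
\]
If $\rho > t + 2\ell$, then $p_J(\rho) - p_J(\sigma) \ge \lambda \ell^H$. By \eqref{loss}, the probability of this, summed over all $J$,
is at most $\Delta/(\lambda \ell^H)$. If instead $\rho \le t + 2\ell$ and $\tau > \sigma + 3\ell$, then $\tau > \rho + \ell$.
Let $J'$ be the window containing $\rho$. As $p_{J'} - p_J$ is nondecreasing on $[\rho,1]$, the time $\rho$ is also a zero of $G^{-p_{J'}}$.
But $\tau$ lies beyond $J'$. So $E$ occurs.

Now suppose that $\tau \in J$ and $\sigma > \tau + 3\ell$. Let $\rho$ be the first zero of $G^{p_J}$ in $[t,1]$. It is also a zero of $G$.
If $E$ does not occur, then $\rho \le t+m$, and so $p_J(\sigma) - p_J(\rho) \ge \lambda \ell^H$. The events
$\{\tau > t,\ \rho \le t+m,\ \sigma > \rho\} \in \F_\rho$ are disjoint for different $J$, since they force $\tau \in J$. On each of them,
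$G^{p_J}_\rho = G_\rho = 0$ gives
\[
\E_\rho [p_J(\sigma) - p_J(\rho)] \le X_\rho - \E_\rho X_\sigma = \E_\rho [G_\sigma + A_\sigma - A_\rho].
\]
So this case, too, has probability at most $\Delta/(\lambda \ell^H)$ outside of $E$. Altogether,
\[
\PP \big[ |\sigma - \tau| > 3\ell \big] \le C \lambda \sqrt{\Lambda} + 2 \Delta/(\lambda \ell^H).
\]
If $\Delta = 0$, let $\lambda \to 0$. Otherwise, choose $\lambda = (\Delta \ell^{-H})^{1/2} \Lambda^{-1/4}$. Should this violate $\lambda \sqrt{\Lambda} \le c_0$,
the resulting bound holds trivially. This proves \eqref{margin}. The second claim follows by integrating \eqref{margin} against $\beta \ell^{\beta-1} d\ell$.
\end{proof}

\subsection{Dates that are fixed in advance}

\begin{corollary} \label{cor:fixed}
The law of $\tau$ has a density. If a stopping time $\sigma$ takes values in a deterministic set of at most $N \ge 2$ dates, then
$\Delta(\sigma) \ge c N^{-H}/\sqrt{\log N}$.
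\end{corollary}

\begin{proof}
Choose $\beta > H/2$ and $\eta > 0$ with $\beta(1+\eta) < 1/2$. For $\varepsilon \in [0,1]$, extend $X$ to $[0,e^\varepsilon]$, and let $\tau'$ be the
counterpart of $\tau$ for this horizon. By self-similarity, $\tau'$ has the law of $e^\varepsilon \tau$, and the new value is $e^{H\varepsilon} V$.
So $\tau$ loses at most $C \varepsilon$ in the longer problem, and after rescaling, Theorem \ref{thm:margin} gives
$\E |\tau' - \tau|^\beta \le C \sqrt{\varepsilon}$. Let $\varepsilon \le 2\delta \le 1$, and let $\chi$ be a function with $|\chi| \le 1$ and $|\chi'| \le C/\delta$.
By Lemma \ref{lem:early}, $\PP[\tau \wedge \tau' < \delta^\eta] \le C \delta$. Therefore,
\be \label{besov}
|\E \chi(\log \tau + \varepsilon) - \E \chi(\log \tau)| \le C \delta^{-\beta(1+\eta)} \sqrt{\varepsilon} + C \delta \le C \delta^c .
\ee
We conclude with a smoothing argument in the spirit of \cite{DR}. Let $\xi, \xi'$ be independent of each other and of $\tau$, with a common
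smooth density supported in $[0,1]$. By \eqref{besov}, the laws of $\log \tau + \delta \xi$ and $\log \tau + 2\delta \xi'$ are both within
total variation distance $C\delta^c$ of that of $\log \tau + \delta \xi + 2 \delta \xi'$. So the absolutely continuous laws of
$\log \tau + 2^{-n} \xi$ form a Cauchy sequence in total variation. Their limit is the law of $\log \tau$.

Since $\tau$ has a density, there is a $c > 0$ such that for every set of at most $N$ dates, $\tau$ is further than $c/N$ from the set with probability
at least $1/2$. It remains to apply \eqref{margin} with $\ell = c/N$.
\end{proof}

\section{Bounds for adaptively chosen dates}
\label{sec:bounds}

\subsection{Observation rules}

An {\sl observation rule} produces dates $0 = s_0 < s_1 < \dots < s_\nu \le 1$ and stops at $\sigma = s_\nu$. Once $s_n$ has been reached,
the decision whether $\nu = n$ and, if not, the date $s_{n+1}$ are Borel functions of $X_{s_1}, \dots, X_{s_n}$ and of a random seed that is
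independent of $X$.\footnote{Stopping at a date without looking at $X$ there is covered by adding one observation.}
For each value of the seed, $\sigma$ is a stopping time. The quantity $V_N$ in \eqref{rate} is the supremum of $\E X_\sigma$ over all observation
rules with $\nu \le N$.

\begin{theorem} \label{thm:main}
For every $H \in (0,1) \setminus \{1/2\}$, there are constants $c, C > 0$ such that the following holds for all $N \ge 3$.
\begin{itemize}
\item[{\rm (i)}] Every observation rule with $\E \nu \le N$ satisfies $V - \E X_\sigma \ge c N^{-(1+2H)}/\log N$.
\item[{\rm (ii)}] There is an observation rule with $\nu \le N$ and $V - \E X_\sigma \le C N^{-(1+2H)} (\log N)^C$. It needs no seed, and
all its dates are determined by at most $C (\log N)^C$ successive 0-1 decisions.
\end{itemize}
\end{theorem}

After adjusting the constants, it is enough to prove both parts for large $N$.

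\subsection{Lower bound}

We will change the path between the observation dates so that $\sigma$ stays the same while $\tau$ moves.
To compare different paths, we use the everywhere defined version
\[
\tau(y) = \inf \Big\{ t \in [0,1] : \inf_{s \in \mathbb{Q} \cap [0,t]} \Gamma(s, P_s y) = 0 \Big\}, \quad y \in \Omega .
\]
Choose $0 < t_1 < t_2 < 1$ with $\PP[t_1 < \tau < t_2] > 0$, and set $t_* = |\alpha| t_1/12$. The kernel $a_s$ has the sign of $\alpha$, and
\[
- \partial_v a_s(z,v) = a_s(z,v) \Big( \frac{\alpha}{v} - \frac{\alpha}{s-v} - \frac{1}{z-v} \Big).
\]
So for $t_1 \le s < z \le 1$,
\be \label{signs}
\begin{aligned}
c (z-s)^\alpha \le |a_s(z,v)| &\le C (z-s)^\alpha && \mbox{if } v \in [t_*, 3t_*],\\
- \partial_v a_s(z,v) &\ge c (z-s)^\alpha && \mbox{if } v \in [t_*,2t_*].
\end{aligned}
\ee
By the spectral representation of fractional Brownian motion, every smooth function $b$ with compact support in $(0,\infty)$ restricts to a
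Cameron--Martin function, and
\be \label{fourier}
\|b\|^2 \le C \int |\omega|^{1+2H} |\hat b(\omega)|^2 d\omega \le C \big( n^{1+2H} \|b\|_{L^2}^2 + n^{2H-3} \|b''\|_{L^2}^2 \big) \quad \mbox{for all } n > 0.
\ee
Fix a smooth $\varphi$ with $\|\varphi\| = 1$ that vanishes on $[0,2t_*]$, is constant on $[3t_*,1]$ and satisfies $\alpha \varphi' \ge 0$.
Then $P_s \varphi \ge 0$ for all $s$. So $\tau(y + x \varphi)$ is nondecreasing in $x$, and for $\eta > 0$,
\[
F_\eta(y) = \big( \tau(y) - \tau(y - \eta \varphi) \big) 1_{\{\tau(y - \eta \varphi) > t_1\}}
\]
is nonnegative.

\begin{lemma} \label{lem:move}
There is a $\delta > 0$ such that $\E [F_\eta(X) 1_E] \ge c \eta$ for all $\eta \le \delta$ and all events $E$ with $\PP[E] \ge 1 - \delta$
that depend only on the seed and on $X$ up to time $2t_*$.
\end{lemma}

\begin{proof}
Write $X = X^\perp + \xi \varphi$ with $\xi$ standard normal and independent of $X^\perp$, and set $T(x) = \tau(X^\perp + x\varphi)$.
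With positive probability, $T$ takes values in $(t_1,t_2)$ on a nontrivial interval. In this case $T(x) \to 1$ for $x \to \infty$, because
by \eqref{signs},
\[
\Gamma(s, P_s(X^\perp + x \varphi)) \ge P_s X^\perp(1) + c\, x (1-s)^{1+\alpha} \quad \mbox{for } s \ge t_1,\ x \ge 0,
\]
and by \eqref{k1}--\eqref{parts}, $P_s X^\perp(1)$ is bounded in $s \ge t_1$. So there are numbers $x_0 < x_1 < x_2$ and
$0 < \delta \le \min\{1, x_1 - x_0\}$ such that
\[
E' = \{ T(x_0) > t_1,\ T(x_2) - T(x_1) \ge \delta \}
\]
has probability at least $2\delta$. On $E'$,
\[
\int_{x_0+\eta}^{x_2+\eta} F_\eta(X^\perp + x\varphi)\, dx = \int_{x_2}^{x_2+\eta} T(x)\, dx - \int_{x_0}^{x_0+\eta} T(x)\, dx \ge \delta \eta .
\]
Since $X = X^\perp$ on $[0,2t_*]$, the event $E \cap E'$ is a function of $X^\perp$ and the seed. It has probability at least $\delta$,
and the density of $\xi$ is bounded away from zero on $[x_0, x_2+1]$.
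\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
Let $n = \lceil N/\delta \rceil$, and let $E$ be the event that at most $n$ observations are made up to time $2t_*$. Then $\PP[E] \ge 1-\delta$.
Cut $[t_*,2t_*]$ into $2n$ equal cells. On $E$, at least $n$ of them contain no observation date in their interior.
Let $\mathcal{Q}$ be the collection of the first $n$ such cells. For any collection $Q$ of $n$ cells, let $b_Q$ be the function obtained by placing
in each of them a rescaled copy of a fixed smooth nonnegative bump, with height $\epsilon$. Set $q = \log N$ and
$\epsilon = c\, n^{-H-1/2} q^{-1/2}$. By \eqref{fourier}, $\|b_Q\|^2 \le 1/q$ if $c$ is small.

It follows from \eqref{signs} and $\int b_Q\, dv = c \epsilon$ that $P_s b_Q \ge \eta P_s \varphi$ for all $s \ge t_1$, where $\eta = c \epsilon$ does not depend on $Q$.
So if $\tau(y - \eta \varphi) > t_1$, then $\tau(y - b_Q) \le \tau(y - \eta \varphi)$. This shows that
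\[
F_\eta(y) \le |\tau(y) - \tau(y - b_Q)| \quad \mbox{for all } y \in \Omega .
\]
On the event $E_Q = E \cap \{\mathcal{Q} = Q\}$, the function $b_Q$ vanishes at all observation dates. So there, adding a multiple of $b_Q$ to the path
changes none of the rule's observations or decisions. In particular, $E_Q$ is invariant under these shifts, and $\sigma(X - b_Q) = \sigma(X)$ on $E_Q$.
With $\Psi = |\sigma - \tau| \le 1$, Lemma \ref{lem:move} gives
\[
c \eta \le \E \Psi(X) + \sum_Q \E [\Psi(X - b_Q) 1_{E_Q}] = \E \Psi(X) + \sum_Q \E [\Psi(X) D_Q 1_{E_Q}],
\]
where $D_Q$ is the density of the law of $X - b_Q$. Invariance of $E_Q$ under the shift by $q b_Q$ implies
\[
\E [D_Q^q 1_{E_Q}] = \exp \big( q(q-1) \|b_Q\|^2/2 \big)\, \PP[E_Q] \le e^{q/2}\, \PP[E_Q].
\]
So by H\"older's inequality, $c \eta \le 3 (\E \Psi)^{1-1/q}$. For large $N$, one has $\eta \ge N^{-2} = e^{-2q}$, and hence $\E \Psi \ge c \eta$.
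On the other hand, Theorem \ref{thm:margin}, applied for each value of the seed, and Jensen's inequality give $\E \Psi \le C \sqrt{V - \E X_\sigma}$.
Therefore, $V - \E X_\sigma \ge c \eta^2 \ge c N^{-(1+2H)}/\log N$.
\end{proof}

\section{A rule with the optimal exponent}
\label{sec:rule}

In this section we prove Theorem \ref{thm:main}(ii). The rule cuts time into blocks and takes $k$ equidistant observations in each of them.
From these it forms a slightly pessimistic forecast, and it shortens the blocks when, according to this forecast, stopping is about to become optimal.

\subsection{Construction}

Let $k$ be an integer, which throughout is assumed to be large enough depending on $H$, and set
\[
L = \log k, \quad t_0 = L^{-1/\kappa}, \quad B = L^2 t_0^{-2}, \quad M = LB, \quad \theta = B k^{-H-1/2}.
\]
Let $R$ be the smallest power of $2$ with $R^\gamma \ge L^3 M$, and let $\ell_0$ and $h$ be the largest powers of $2$ with $\ell_0 \le t_0/(32R)$ and
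$h^\gamma \le k^{-4}$. Then $B$, $M$, $R$ and $1/\ell_0$ are at most $L^C$, and $1/h \le k^C$.
We call a quantity {\sl negligible} if it is $O(k^{-n})$ for every $n$, uniformly in all parameters other than $H$.

The change that a forecast undergoes in a period of length $\ell$ will be measured against
\[
w^t_\ell(r) = \ell^H \big( 1 + (r-t)/\ell \big)^{\alpha^+}, \quad r \in [t,1].
\]
For $\ell \le \ell' \le 1$ and $t \le s \le t + \ell$, one has
\be \label{w}
\ell^H \le w^t_\ell \le 2 \ell^\gamma, \qquad (\ell'/\ell)^\gamma w^t_\ell \le w^t_{\ell'} \le (\ell'/\ell)\, w^t_\ell, \qquad w^s_\ell \le w^t_\ell \le 2 w^s_\ell \mbox{ on } [s,1].
\ee
Denote by $\mu_\ell(t,f)$ the unique number $\mu$ with $\Gamma(t, f - \mu w^t_\ell) = 0$. It is monotone in $f$, and adding $x w^t_\ell$ to $f$ increases it by $x$.
If $f(t) = 0$, then $\mu_\ell(t,f) \ge 0$, and by \eqref{w},
\be \label{mu}
\Gamma(t,f) \ge \ell^H \mu_\ell(t,f) \quad \mbox{and} \quad \mu_\ell(t,f) \ge (\ell'/\ell)^\gamma \mu_{\ell'}(t,f).
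\ee

The first block is $[0,h]$. In each block, the rule observes $X$ at the points that divide it into $k$ equal parts. Let $\bar X$ be the piecewise linear
interpolation of all observations. At the end $t$ of a block of length $\ell$, the rule forms the forecast
\[
g_t(r) = P_t \bar X(r) - \theta (r-t)^H, \quad r \in [t,1],
\]
and makes the following 0-1 decision.
\begin{itemize}
\item If $t < t_0$ or $\mu_{2\ell}(t,g_t) > M$, it schedules a next block of length $\min\{2\ell, \ell_0\}$.
\item Otherwise, there is an {\sl alarm} at $t$. If $\ell > h$, it schedules a next block of length $\ell/2$. If $\ell = h$, it stops.
\end{itemize}
It also stops if the scheduled block does not fit into $[0,1]$. We denote the resulting stopping time by $\sigma$.
A cap on the number of blocks will be added at the end.

\subsection{Forecast errors}

Set $H' = H - 1/L$. Note that $\delta^{H'} \le C \delta^H$ for $\delta \ge h/k$. Let $\Omega_k$ be the event on which the following three conditions hold:
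\begin{itemize}
\item[(a)] $[X]_{H'} \le L$.
\item[(b)] $G \ge V/2$ on $[0,3t_0]$.
\item[(c)] For every interval $[t,t+\ell] \subseteq [0,1]$ with endpoints in $h \mathbb{Z}$, the linear interpolation $\tilde X$ of $X$ on $k$ equal parts of it satisfies
$|\int_t^x (X_v - \tilde X_v)\, dv| \le L k^{-H-1/2} \ell^{1+H}$ for all $x \in [t,t+\ell]$.
\end{itemize}

\begin{lemma} \label{lem:good}
$\PP[\Omega_k^c]$ is negligible.
\end{lemma}

\begin{proof}
$X$ has modulus of continuity $\delta^H \sqrt{\log(e/\delta)}$ with an integrable constant, and $\delta^{1/L} \sqrt{\log(e/\delta)} \le C \sqrt{L}$.
So $\E [X]_{H'} \le C \sqrt{L}$, and by Borell's inequality, (a) fails with probability at most $e^{-cL^2}$.
By Lemma \ref{lem:early}, (b) fails with probability at most $C e^{-cL^2}$. For (c), let $\delta = \ell/k$. The integral of $X - \tilde X$ over the $i$-th part
is a linear functional of $X$ that vanishes on affine functions. So Taylor expansion of $|v-v'|^{2H}$ in both variables shows that the covariance of the $i$-th and
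$j$-th integrals is at most $C \delta^{2+2H} (1+|i-j|)^{2H-4}$ in absolute value. Hence their partial sums have standard deviation at most
$C k^{1/2} \delta^{1+H} = C k^{-H-1/2} \ell^{1+H}$. Under (a), an incomplete part contributes at most $C L \delta^{1+H}$.
It remains to take a union bound over at most $k^C$ partial sums.
\end{proof}

We will need to compare the kernels $a_t$ and $a_s$ for
\be \label{range}
t_0 \le t \le s \le \min\{t+\ell, 1\} \quad \mbox{and} \quad h \le \ell \le t_0/8 .
\ee
Their quotient is $a_s/a_t = \big( (z-s)(t-v) \big)^\alpha \big( (z-t)(s-v) \big)^{-\alpha}$. So for $u = z-t \ge 2\ell$, $v \le t - \ell$ and $j = 0,1,2$,
it follows from \eqref{k0} that
\be \label{k2}
|\partial_v^j (a_s - a_t)| \le C d^{-j} \bar a, \quad \mbox{where } \bar a = |a_t| \Big( \frac{\ell}{u} + \frac{\ell}{t-v} \Big)
\le C t^{-1/2}\, \frac{\ell\, u^{\alpha-1} d^{-\alpha}}{t-v} .
\ee
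In particular, for $\varrho \in \{H',H\}$,
\be \label{k3}
\int_0^{t-\ell} d^{\varrho-1} \bar a\, dv \le C t_0^{-2} \ell^{1/2} u^{\alpha-1}.
\ee

\begin{lemma} \label{lem:time}
Assume \eqref{range}.
\begin{itemize}
\item[{\rm (i)}] If $[y]_{H'} \le 3L$ on $[0,s]$, then $|P_t y| \le B \ell^H$ on $[t,s]$ and $|P_s y - P_t y| \le B w^s_\ell$ on $[s,1]$.
\item[{\rm (ii)}] Let $f \in C[t,1]$ and $\tilde f \in C[s,1]$ satisfy $\tilde f(s) = 0$, $f \le B \ell^H$ on $[t,s]$ and $f \le \tilde f + B w^s_\ell$ on $[s,1]$. Then
$\mu_\ell(s,\tilde f) \ge \mu_\ell(t,f) - 4B$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) By \eqref{k1} and \eqref{parts}, $|(P_t y)'(z)| \le C L t_0^{-2} u^{H'-1}$, and likewise for $s$. So up to time $t + 2\ell$, both $|P_t y|$ and $|P_s y|$ are at most
$C L t_0^{-2} \ell^H$. For $u \ge 2\ell$, write
\[
(P_s y - P_t y)'(z) = \int_0^{t-\ell} (a_s - a_t)\, dy + \int_{t-\ell}^s a_s\, dy - \int_{t-\ell}^t a_t\, dy .
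\]
By \eqref{k2}, inequality \eqref{parts} holds for $a_s - a_t$ with $\bar a$ on the right. So \eqref{k3} and \eqref{k1} bound each of the three terms by
$C L t_0^{-2} \ell^{1/2} u^{\alpha-1}$. Integrating over $z$ gives (i), since $C L t_0^{-2} \le B$.

(ii) Let $\mu = \mu_\ell(s,\tilde f) \ge 0$ and $f_0 = f - (\mu + 3B) w^t_\ell$, and let $D$ be as in \eqref{dpp}. Then $f_0 + 2B w^t_\ell$ is nonpositive on $[t,s]$ and at most
$\tilde f - \mu w^s_\ell$ on $[s,1]$. By (i), $D \le 2B w^t_\ell$ on $\Omega_k$. So \eqref{dpp} and Lemma \ref{lem:good} give
\[
\Gamma(t,f_0) \le \E \big[ 1_{\Omega_k^c} \max |D| \big] \le h^H \le \ell^H .
\]
Hence $\Gamma(t, f_0 - w^t_\ell) \le 0$, which means that $\mu_\ell(t,f) \le \mu + 3B + 1$.
\end{proof}

On $\Omega_k$, part (i) applies to $X$ as well as $\bar X$, because linear interpolation increases a H\"older seminorm by a factor of at most $3$.
If a block of length $\ell$ ends at $t \ge t_0$, we set
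\[
q_t(z) = - \int_h^{t-\ell} a_t(z,v)\, d(X - \bar X)_v - \theta H (z-t)^{H-1}, \quad z \in (t,1].
\]
This is the slope of $g_t - P_t X$ without the contributions of the first and the last block.

\begin{lemma} \label{lem:error}
On $\Omega_k$, the following holds if a block of length $\ell$ ends at $t \ge t_0$.
\begin{itemize}
\item[{\rm (i)}] $|g_t(r) - P_t X(r) - \int_t^r q_t(z)\, dz| \le B w^t_\ell(r)$ for $r \in [t,1]$.
\item[{\rm (ii)}] $-2 \theta H (z-t)^{H-1} \le q_t(z) \le 0$ for $z \in (t,1]$.
\item[{\rm (iii)}] If $s \ge t$ is also the end of a block and $\max\{\ell, s-t\} \le m \le t_0/8$, then
\[
|q_s(z) - q_t(z)| \le C_1 \theta m^{1/2} (z-t)^{\alpha-1} \quad \mbox{for } z \ge t + 2m,
\]
where $C_1$ depends only on $H$.
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{k0}--\eqref{parts}, the first and the last block contribute at most $C L t_0^{-2}$ times
$h^{1/2} u^\alpha$ and $\min\{u^{H'-1}, \ell^{1/2} u^{\alpha-1}\}$, respectively, to $|\int_0^t a_t\, d(X - \bar X)|$. Integrating over $z$ gives (i).

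Any other block $I \subset [0,t]$ has two neighbors of length at least $|I|/2$. So $|I| \le 2d$ on $I$, and $d$ and $|a_t|$ vary by at most a constant factor there.
Since $X - \bar X$ vanishes at the endpoints of $I$, two integrations by parts, condition (c) and \eqref{k0} yield
\be \label{block}
\begin{aligned}
\Big| \int_I a_t\, d(X - \bar X) \Big| &\le L k^{-H-1/2} |I|^{1+H} \Big( \max_I |\partial_v a_t| + |I| \max_I |\partial_v^2 a_t| \Big)\\
&\le C L k^{-H-1/2} \int_I d^{H-1} |a_t|\, dv .
\end{aligned}
\ee
By \eqref{k1}, the sum over these blocks is at most $C L t_0^{-2} k^{-H-1/2} u^{H-1} \le \theta H u^{H-1}$. This shows (ii).

For (iii), we use \eqref{k2}--\eqref{k3} with $m$ in place of $\ell$. For the blocks contained in $[h,t-m]$, inequality \eqref{block} holds for $a_s - a_t$
with $\bar a$ on the right. So together they contribute at most $\theta m^{1/2} u^{\alpha-1}$. A block with $t-m$ in its interior is followed by one inside $[t-m,t]$,
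and so has length at most $2m$. Hence all remaining blocks entering $q_t$ or $q_s$ lie in $[t-3m,s]$. By \eqref{block} and the second bound in \eqref{k1},
applied at $t$ and at $s$, they also contribute at most $\theta m^{1/2} u^{\alpha-1}$. Finally,
$|(z-s)^{H-1} - (z-t)^{H-1}| \le C m u^{H-2} \le C m^{1/2} u^{\alpha-1}$.
\end{proof}

\subsection{Accuracy}

The next result shows that the rule never steps over a time at which stopping is optimal.
The additional function $p$ will be needed in Subsection \ref{ss:count}.

\begin{lemma} \label{lem:safe}
Almost surely on $\Omega_k$, there is no alarm up to time $3t_0$, and every scheduled block $[t,t+\ell]$ with $t \ge t_0$ has the following property.
If $t \le s \le \min\{t+\ell,1\}$, and $p \in C[0,1]$ vanishes on $[0,s]$ and satisfies $p(r) \ge \int_t^r q_t(z)\, dz$ for all $r \ge t$, then
\[
\Gamma(s, P_s X + p) \ge h^H .
\]
\end{lemma}

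\begin{proof}
If a block of length $\ell$ ends at $t \in [t_0,3t_0]$, then by condition (b) and Lemma \ref{lem:error},
\[
\Gamma(t, g_t - M w^t_{2\ell}) \ge V/2 - 2\theta - C M \ell_0^\gamma > 0,
\]
since $M \ell_0^\gamma \le M R^{-\gamma} \le L^{-3}$. So there is no alarm at $t$.

Next, we show by induction that every scheduled block $[t,t+\ell]$ with $t \ge t_0$ satisfies
\be \label{inv}
\mu_\ell(t,g_t) > M .
\ee
If there is no alarm at $t$, this follows from the decision made at $t$ and \eqref{mu}. If there is one, then $t > 3t_0$, and the previous block $[t-2\ell,t]$ satisfies
$\mu_{2\ell}(t-2\ell,g_{t-2\ell}) > M$. By Lemma \ref{lem:time}(i), the pair $g_{t-2\ell}$, $g_t$ meets the assumptions of Lemma \ref{lem:time}(ii) at scale $2\ell$.
So \eqref{mu} gives $\mu_\ell(t,g_t) \ge 2^\gamma (M - 4B) > M$.

The block ending at $t$ has length at most $2\ell$. So by Lemma \ref{lem:error}(i), $P_t X + p \ge g_t - 2B w^t_\ell$.
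From \eqref{inv} and Lemma \ref{lem:time}, we obtain $\mu_\ell(s, P_s X + p) \ge M - 6B \ge 1$, and the claim follows from \eqref{mu}.
\end{proof}

\begin{proposition} \label{prop:acc}
$\Delta(\sigma) \le C \theta^2$.
\end{proposition}

\begin{proof}
Since $q_t \le 0$, Lemma \ref{lem:safe} applies with $p = 0$. By \eqref{gap} for rational times and continuity, $G$ is positive on all scheduled blocks, almost surely on $\Omega_k$.
As $G_1 = 0$, all of them fit into $[0,1]$. So on $\Omega_k$, we have $\sigma < \tau$, and the rule ends with an alarm after a block of length $h$.
By Lemma \ref{lem:error}, this implies
\be \label{end}
\sigma < \tau \quad \mbox{and} \quad \Gamma \big( \sigma, P_\sigma X - 2\theta (\cdot - \sigma)^H \big) \le C M h^\gamma \le \theta^2 .
\ee
The event \eqref{end} belongs to $\F_\sigma$, and $\sigma$ takes only finitely many values. So on this event, \eqref{gap} gives
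$\E_\sigma [X_\tau - X_\sigma] \le 2 \theta\, \E_\sigma (\tau - \sigma)^H + \theta^2$. Its complement contributes a negligible amount to $\E[X_\tau - X_\sigma]$.
Using Theorem \ref{thm:margin} with $\beta = H$, we obtain
\[
\Delta(\sigma) \le 2 \theta\, \E |\tau - \sigma|^H + 2 \theta^2 \le C \theta \sqrt{\Delta(\sigma)} + 2\theta^2,
\]
which implies the claim.
\end{proof}

\subsection{Number of blocks}
\label{ss:count}

It remains to exclude that the rule raises many alarms without stopping. We will show that whenever there is an alarm, a small change
of the recent past makes it fairly likely that the rule stops soon.

\begin{proposition} \label{prop:count}
Outside of an event of negligible probability, the rule uses at most $L^C$ blocks.
\end{proposition}

\begin{proof}
Fix one of the at most $CL$ possible block lengths $\ell$, and set $m = R\ell \le t_0/32$. For $T \in \ell \mathbb{Z} \cap (0,1]$, let $E_T \in \F_T$ be the event that
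a block of length $\ell$ ends with an alarm in $(T-\ell,T]$. We claim that for $3t_0 \le T \le 1-m$ and all $E \in \F_{T-m}$,
\be \label{claim}
\PP[E \cap E_T] \le C L^3\, \PP \big[ E \cap \{T-m < \sigma \le T+m\} \big] + \mbox{negligible}.
\ee

{\sl Step 1: Freezing the forecast error.}
On $E_T$, we have $\sigma > T-m$. Moreover, the block that starts at or before $T-m$ and ends after it is followed by a block inside $[T-m,T]$.
So it has length at most $2m$. Both properties are $\F_{T-m}$-measurable, and we can assume that they hold on $E$.
Let $t_- \in [T-3m,T-m]$ be the start of this block. On $E$, define an $\F_{T-m}$-measurable continuous function $p$ by $p = 0$ on $[0,T+8m]$ and
\[
p'(z) = q_{t_-}(z) + C_1 \theta (4m)^{1/2} (z - t_-)^{\alpha-1} \quad \mbox{for } z > T + 8m .
\]
Outside of $E$, set $p = 0$. We apply Lemma \ref{lem:error}(ii) for $z \le T+8m$, and Lemma \ref{lem:error}(iii) with $4m$ in place of $m$ for $z > T+8m$.
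This shows that on $E \cap \Omega_k$, every end $t \in [t_-,T+m]$ of a block satisfies
\be \label{frozen}
0 \le p(r) - \int_t^r q_t(z)\, dz \le C \theta w^t_m(r) \quad \mbox{for all } r \in [t,1].
\ee
Let $\rho$ be the first zero of $G^p$ in $[T,1]$. If $\sigma > T+m$, the left inequality in \eqref{frozen}, Lemma \ref{lem:safe} and \eqref{gap} give $G^p \ge h^H$ on $[T,T+m]$.
So almost surely on $E \cap \Omega_k$,
\be \label{forced}
\rho \le T+m \quad \mbox{implies} \quad \sigma \le T+m .
\ee
On the other hand, on $E \cap E_T \cap \Omega_k$ there is an alarm at some $t \in (T-\ell,T]$, and so $\Gamma(t, g_t - M w^t_{2\ell}) \le 0$.
By the right inequality in \eqref{frozen}, Lemmas \ref{lem:error}(i) and \ref{lem:time}(i), and \eqref{w}, we have on $[T,1]$,
\[
g_t - M w^t_{2\ell} \ge P_T X + p - C (\theta + M R^{-\gamma}) w^T_m \ge P_T X + p - L^{-2} w^T_m .
\]
So by the first inequality in \eqref{dpp}, $E \cap E_T \cap \Omega_k$ is contained in
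\[
E' = E \cap \big\{ \Gamma(T, P_T X + p - L^{-2} w^T_m) \le 0 \big\} .
\]

{\sl Step 2: Changing the recent past.}
Let $\varphi = \varphi_{T,m}$. By \eqref{slope}, $P_T \varphi = \varphi - \varphi(T) \ge c\, w^T_m$ on $[T+m,1]$. So replacing $X$ by $X - \varphi/L$ lowers $P_T X$ by at least
$2 L^{-2} w^T_m$ on $[T+m,1]$, and it changes neither $E$ nor $p$. Hence it maps $E'$ into the event $E'' \in \F_T$ on which $E$ occurs and
\be \label{wait}
\E_T [X_{\rho'} + p(\rho')] - X_T \le - L^{-2} m^H \quad \mbox{for all stopping times } \rho' \ge T+m .
\ee
The law of $X - \varphi/L$ has density at most $e^{\xi/L}$ for a standard normal variable $\xi$, and $\PP[\xi > L]$ is negligible. Therefore,
\be \label{cm}
\PP[E'] \le e\, \PP[E''] + \mbox{negligible}.
\ee
The optimal time $\rho$ satisfies $\E_T[X_\rho + p(\rho)] - X_T = G^p_T \ge 0$. Subtracting \eqref{wait} for $\rho' = \rho \vee (T+m)$ gives
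\[
\E_T \big[ (X_\rho - X_{T+m}) 1_{\{\rho \le T+m\}} \big] \ge L^{-2} m^H \quad \mbox{on } E''.
\]
On $\Omega_k$, the increment is at most $C L m^H$. So
\[
\PP[E''] \le C L^3\, \PP \big[ E \cap \Omega_k \cap \{\rho \le T+m\} \big] + \mbox{negligible}.
\]
Together with \eqref{cm} and \eqref{forced}, this proves \eqref{claim}.

{\sl Step 3: Counting.}
The number of alarms after blocks of length $\ell$ is $S = \sum_T 1_{E_T} \le 1/h$. For an integer $n \ge 0$, apply \eqref{claim} with $E$ the event that
$E_{T'}$ occurs for at least $n$ of the times $T' \le T-m$, and sum over $T$. This event is contained in $\{S \ge n\}$. On $\Omega_k$, the left sides count
all but at most $n + 2R$ of the alarms. Moreover, $\sigma$ lies in at most $2R$ of the intervals $(T-m,T+m]$. So
\[
\E (S - n - 2R)^+ \le C L^3 R\, \PP[S \ge n] + \mbox{negligible}.
\]
For $n_0 = \lceil L^4 R \rceil$, it follows that $\PP[S \ge n + n_0] \le \PP[S \ge n]/2 + \mbox{negligible}$. Iterating this shows that
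$\PP[S \ge \lceil L^2 \rceil n_0]$ is negligible.

Summing over $\ell$, we see that with all but negligible probability, there are at most $L^C$ alarms. A block without an alarm either has length $\ell_0$ or leads to a doubling.
There are at most $1/\ell_0$ blocks of length $\ell_0$, and the number of doublings exceeds the number of alarms by at most $\log_2(1/h)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
Let $C_2$ be the exponent from Proposition \ref{prop:count}, and force the rule to stop after $\lfloor L^{C_2} \rfloor$ blocks. This changes $\sigma$ with negligible probability,
and hence, by the Cauchy--Schwarz inequality, $\E X_\sigma$ by a negligible amount. For $k = \lfloor N/(\log N)^{C_2} \rfloor$, the resulting rule makes at most $N$ observations and at most
$(\log N)^{C_2}$ decisions. By Proposition \ref{prop:acc}, its loss is at most
\[
C \theta^2 = C B^2 k^{-(1+2H)} \le C N^{-(1+2H)} (\log N)^C . \qedhere
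\]
\end{proof}

\begin{Remark}
On a fixed grid, observations and decisions take place at the same dates. Theorem \ref{thm:main} shows that for problem \eqref{os}, very different numbers of the two are needed.
Accuracy $\varepsilon$ can be reached with a number of decisions that is polylogarithmic in $1/\varepsilon$, whereas the dependence of $X$ on its past forces
$\varepsilon^{-1/(1+2H) + o(1)}$ observations. We have not tried to optimize the logarithmic factors and do not know whether they can be removed.
\end{Remark}

\begin{thebibliography}{99}
\small

\bibitem{BHRS} C.~Bayer, P.~Hager, S.~Riedel and J.~Schoenmakers. Optimal stopping with signatures. {\sl Ann. Appl. Probab.} 33, 2023.

\bibitem{BK} E.~Bayraktar and R.~Kravitz. Quickest detection with discretely controlled observations. {\sl Sequential Anal.} 34, 2015.

\bibitem{BCJ} S.~Becker, P.~Cheridito and A.~Jentzen. Deep optimal stopping. {\sl J. Mach. Learn. Res.} 20, 2019. arXiv:1804.05394.

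\bibitem{Be} D.~Belomestny. Pricing Bermudan options by nonparametric regression: optimal rates of convergence for lower estimates. {\sl Finance Stoch.} 15, 2011.

\bibitem{BB} I.~Binder and M.~Braverman. The rate of convergence of the walk on spheres algorithm. {\sl Geom. Funct. Anal.} 22, 2012.

\bibitem{Bo} V.~I.~Bogachev. {\sl Gaussian Measures.} American Mathematical Society, 1998.

\bibitem{CT} F.~Coquet and S.~Toldo. Convergence of values in optimal stopping and convergence of optimal stopping times. {\sl Electron. J. Probab.} 12, 2007.

\bibitem{DR} A.~Debussche and M.~Romito. Existence of densities for the 3D Navier--Stokes equations driven by Gaussian noise. {\sl Probab. Theory Related Fields} 158, 2014.

\bibitem{DW} P.~Dupuis and H.~Wang. On the convergence from discrete to continuous time in an optimal stopping problem. {\sl Ann. Appl. Probab.} 15, 2005.

\bibitem{DE} H.~Dyrssen and E.~Ekstr\"om. Sequential testing of a Wiener process with costly observations. {\sl Sequential Anal.} 37, 2018.

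\bibitem{GN} G.~Gripenberg and I.~Norros. On the prediction of fractional Brownian motion. {\sl J. Appl. Probab.} 33, 1996.

\bibitem{HKRT} C.~Herrera, F.~Krach, P.~Ruyssen and J.~Teichmann. Optimal stopping via randomized neural networks. {\sl Front. Math. Finance} 3, 2024.

\bibitem{KS} I.~Karatzas and S.~E.~Shreve. {\sl Methods of Mathematical Finance.} Springer, 1998.

\bibitem{KL} J.~Kuelbs and W.~V.~Li. Some shift inequalities for Gaussian measures. In {\sl High Dimensional Probability}, Birkh\"auser, 1998.

\bibitem{KG} A.~V.~Kulikov and P.~P.~Gusyatnikov. Stopping times for fractional Brownian motion. In {\sl Computational Management Science}, Springer, 2016.

\bibitem{LOR} D.~Le\~ao, A.~Ohashi and F.~Russo. Discrete-type approximations for non-Markovian optimal stopping problems: Part I. {\sl J. Appl. Probab.} 56, 2019.

\bibitem{Mu} M.~E.~Muller. Some continuous Monte Carlo methods for the Dirichlet problem. {\sl Ann. Math. Statist.} 27, 1956.

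\bibitem{MSZ} A.~A.~Muravlev, A.~N.~Shiryaev and M.~V.~Zhitlukhin. Sequential changepoint detection for fractional Brownian motion under an interval criterion. arXiv:2612.19356, 2026.

\bibitem{NVV} I.~Norros, E.~Valkeila and J.~Virtamo. An elementary approach to a Girsanov formula and other analytical results on fractional Brownian motions. {\sl Bernoulli} 5, 1999.

\bibitem{Ri} K.~Ritter. {\sl Average-Case Analysis of Numerical Problems.} Lecture Notes in Mathematics 1733, Springer, 2000.

\bibitem{SV} T.~Sottinen and L.~Viitasaari. Prediction law of fractional Brownian motion. {\sl Statist. Probab. Lett.} 129, 2017.

\bibitem{WW} B.~Walter and K.~J.~Wiese. Sampling first-passage times of fractional Brownian motion using adaptive bisections. {\sl Phys. Rev. E} 101, 2020.

\end{thebibliography}

\end{document}
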